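\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Network Recovery from Random Ordered Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how many outbreaks determine a network when only the order of the infections is recorded. The network is connected, with $n$ vertices and a known degree bound $\Delta$. Outbreaks start at arbitrary fixed sources, cross edges after independent exponential delays of equal rate, and reach every vertex. We show that $O(\Delta^2\log^2\Delta\,\log n)$ orders determine the network up to one bit, namely whether one pendant set of vertices is a clique or an independent set. This bit can be impossible to learn, and it does not arise in 2-connected graphs other than complete graphs. The bound is optimal up to a factor of $O(\log^3\Delta)$, even among estimators that see exact infection times. It is achieved by maximum likelihood, which we do not know how to compute efficiently. We also give a polynomial time algorithm that recovers the network up to one such bit from $\Delta^{O(1)}\log^2 n$ orders.
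\end{abstract}

\section{Introduction}

Records of an outbreak, whether of a rumor or of a disease, often say who came before whom without saying when, or through which link. Huang, Janardhanan and Reyzin~\cite{HJR} call such a record an \textbf{ordered constraint}: a list of vertices in which each vertex after the first must have an earlier neighbor. Their motivation is to learn the structure of a network from repeated outbreaks, and the problem they solve is to build a cheap network satisfying the constraints. The cheapest network can be far from the true one. If all outbreaks start at the same vertex, a star satisfies every constraint. In this paper we ask how many ordered constraints identify the network that produced them.

Formally, let $V$ be a set of $n$ vertices, let $2\le\Delta<n$, and let $\cG$ be the class of connected graphs on $V$ with maximum degree at most $\Delta$. In an \textbf{outbreak} on $G\in\cG$ from a \textbf{source} $s$, each ordered pair $(u,v)$ of adjacent vertices, called an arc, receives an independent exponential delay $\omega_{uv}$ of mean $1$. The infection time $t(v)$ is the distance from $s$ to $v$ under these delays. We observe only the \textbf{order} of the infections in $r$ independent outbreaks. The $r$ sources are arbitrary but fixed in advance. Sources that are random and independent of the delays are covered by conditioning.

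For $v\notin S$, let $h_v(S)$ be the number of neighbors of $v$ in $S$, and let $c(S)=\sum_{v\notin S}h_v(S)$. When $S$ is the infected set, $v$ becomes infected at rate $h_v(S)$. So $v$ comes next with probability
\[
p_v(S)=h_v(S)/c(S),
\]
and the \textbf{likelihood} of $G$ is the product of these probabilities along the observed orders. The denominator is the main difficulty. With timestamps, the likelihood has a separate factor for each vertex and its neighborhood. Without them, the only clock is the count of infections, whose speed $c(S)$ depends on the whole unknown graph.

One thing can be lost with the clock. A set $T$ with $|T|\ge2$ is \textbf{pendant at} $w\notin T$ if every vertex of $T$ has $w$ as its unique neighbor outside $T$. It is \textbf{switchable} if, in addition, it is a clique or an independent set. We then write $G^T$ for the graph obtained by complementing the edges inside $T$. Suppose $G-T$ is a path from the source to $w$. In both $G$ and $G^T$, the order is this path followed by a uniformly random permutation of $T$, so no number of orders distinguishes them. We show that nothing else is lost.

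\subsection{Past Work}

Angluin, Aspnes and Reyzin~\cite{AAR} studied network construction from unordered connectivity constraints, and Huang et al.~\cite{HJR} introduced the ordered version. Both papers bound approximation and competitive ratios for worst-case constraints.

The closest work to ours is by Abrahao et al.~\cite{ACKP}, whose outbreak model contains ours. Their First-Edge algorithm needs only orders, and recovers the graph from $O(n\Delta\log n)$ outbreaks with uniformly random sources. Their algorithm for bounded degrees needs exact timestamps, and uses $O(\Delta^9\log^2\Delta\,\log n)$ outbreaks. They also show that $\Omega(\Delta^2/\log^2\Delta)$ outbreaks are needed to detect a missing edge in a clique. For a discrete time model with timestamps, Netrapalli and Sanghavi~\cite{NS} obtained an $O(\Delta^2\log n)$ bound under a correlation decay assumption.

Other ways of weakening the observations have also been studied. Amin, Heidari and Kearns~\cite{AHK} observe only the initial and final infected sets, and Hoffmann and Caramanis~\cite{HC} observe noisy times. Lalovic and Kiss~\cite{LK} consider the complement of our data, infection times without identities, and show that it does not always determine the graph up to isomorphism. Our likelihood is an instance of Cox's partial likelihood~\cite{Cox}.

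\subsection{Our results}

In Section~\ref{sec:stat} we show that, from $O(\Delta^2\log^2\Delta\,\log n)$ orders, maximum likelihood over $\cG$ returns $G$ or $G^T$, for a single switchable set $T$ (Theorem~\ref{thm:main}). Apart from this bit, this removes the timestamps from the bound of~\cite{ACKP} and lowers its exponent from $9$ to $2$. The exponent is optimal: for $5\le\Delta\le n/2$ and uniformly random sources, $\Omega(\Delta^2\log n/\log\Delta)$ outbreaks are needed even with timestamps (Theorem~\ref{thm:lower}).

The upper bound rests on a fact about first-passage percolation on an arbitrary graph. The first vertex reached in a set of size $O(\Delta)$ usually leads the second by $\Omega(1/(\Delta\log\Delta))$, whereas counting edges gives only $\Omega(1/\Delta^2)$. This lets us compare two graphs at moments when the relevant infection rates are $0$, $1$ or $2$, and at those moments a rough clock is enough.

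In Section~\ref{sec:comp} we give a polynomial time algorithm that recovers $G$, up to one switchable set, from $\Delta^{O(1)}\log^2n$ orders (Theorem~\ref{thm:alg}). It starts from the linear relaxation of the ordered constraints. We leave open whether the sample size of Theorem~\ref{thm:main} can be reached in polynomial time.

\section{The statistical problem}\label{sec:stat}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds with probability at least $1-1/n$, for every $G\in\cG$ and any $r\ge C\Delta^2\log^2\Delta\,\log n$ sources. If $G'\in\cG\setminus\{G\}$ has likelihood at least that of $G$, then $G'=G^T$ for a switchable set $T$. Moreover, if $T$ is pendant at $w$, then in more than half of the orders the vertices after $w$ are exactly those of $T$. At most one switchable set has this property.
\end{theorem}

A switchable set is pendant at a cut vertex unless $G$ is complete, which gives the following.

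\begin{corollary}
If $G\in\cG$ is 2-connected and not complete, then maximum likelihood recovers $G$ exactly from $O(\Delta^2\log^2\Delta\,\log n)$ orders, with probability at least $1-1/n$.
\end{corollary}

The proof of Theorem~\ref{thm:main} takes Sections~\ref{sec:gap} to~\ref{sec:count}. Logarithms are natural, and all implicit constants are absolute. We write $N[v]$ for the closed neighborhood of $v$ in $G$. A \textbf{prefix} is the vertex set of an initial segment of an order, and $S^j(X)$ is the shortest prefix containing $j$ vertices of $X$. The \textbf{contact} of a vertex is its first infected neighbor in $G$, except that the contact of the source is a special symbol $\bot$.

We use one standard inequality repeatedly. Let $Y_1,Y_2,\ldots\in[0,1]$ be a finite adapted sequence with conditional means $m_1,m_2,\ldots$. Then $\exp\sum_i(m_i/2-Y_i)$ is a supermartingale, so with probability at least $1-e^{-\Lambda}$,
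\begin{equation}\label{eq:mart}
\textstyle\sum_i m_i\le2\sum_iY_i+2\Lambda .
\end{equation}

\subsection{Head starts}\label{sec:gap}

Let $\mathrm{gap}(X)$ be the time between the first two infections in $X$, or $\infty$ if $|X|<2$. We bound it by perturbing the delays at a bounded cost in probability, a device familiar from lower bounds on fluctuations (see Chatterjee~\cite{Cha}).

\begin{lemma}\label{lem:gap}
For any source, any integer $L\ge1$, any $X$ with $|X|\le2^L$, and any $x>0$,
\[
\Pr[\mathrm{gap}(X)\le x]=O(x\Delta L+1/L).
\]
\end{lemma}

\begin{proof}
We may assume that $L$ is large. If $s\in X$, the gap is at least the least delay out of $s$, so the probability is at most $x\Delta$. Suppose $s\notin X$. Consider the shortest path from $s$ to the first infected vertex of $X$. Let $y_0,\ldots,y_\ell$ span its last $\ell$ arcs, where $\ell$ is the smaller of $L$ and its number of arcs. Put $D=t(y_\ell)-t(y_0)$ and $\sigma_0=1/(\Delta L)$.

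A fixed path of $\ell$ arcs has total delay below $2\sigma_0\ell$ with probability at most $(2\sigma_0\ell)^\ell/\ell!\le(2e\sigma_0)^\ell$. At most $\Delta^\ell$ such paths start at $s$, and at most $(2\Delta)^L$ paths of $L$ arcs end in $X$. Hence
\[
\Pr[D<2\sigma_0\ell]\le\sum_{\ell\ge1}(2e/L)^\ell+(4e/L)^L=O(1/L).
\]
Let $A$ be the event that $D\ge2\sigma_0\ell$ and $\mathrm{gap}(X)\le x$. We ignore ties, which have probability zero.

For $0\le\sigma\le\sigma_0$, define a map $\Phi_\sigma$ on $A$. Multiply the delays of the $\ell$ path arcs by $1-\sigma/D$. For $1\le i\le\ell$, add $\alpha_i=\sigma(t(y_i)-t(y_0))/D$ to the delay of every other arc leaving $y_i$. Now lower each $t(y_i)$ by $\alpha_i$ and keep all other times. The slack $t(u)+\omega_{uv}-t(v)$ stays zero on the arcs of the shortest path tree, and does not decrease on any other arc. So the tree is unchanged, and these are the new infection times. As $y_\ell$ is the only path vertex in $X$, the gap grows by exactly $\sigma$.

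The image determines the path and $D-\sigma$, so $\Phi_\sigma$ is injective. On the region where the path is fixed, its Jacobian is $(1-\sigma/D)^{\ell-1}\ge1/2$. It raises the sum of all delays by at most $\ell\Delta\sigma\le1$. Therefore $\Pr[\Phi_\sigma(A)]\ge\Pr[A]/(2e)$. The images for $\sigma=0,x,2x,\ldots$ in $[0,\sigma_0]$ are disjoint, and there are at least $\sigma_0/x$ of them. Thus $\Pr[A]\le2e\,x\Delta L$.
\qed
\end{proof}

For the rest of the proof, let
\[
\eta=\frac1{100},\qquad g=\frac{\kappa}{\Delta\log\Delta},\qquad f=\Delta g^2,\qquad L=\Bigl\lceil\frac{\log\Delta}{\kappa}\Bigr\rceil,\qquad\varepsilon=\frac{\log n}{rg^2}.
\]
We first choose the constant $\kappa>0$ small and then $C$ large, which makes $\varepsilon$ as small as we like. Implicit constants depend on neither $\kappa$ nor $C$. In particular $f\Delta\le g\Delta\le0.01$ and $2^L\ge4\Delta+2$.

The \textbf{window} of a prefix $S\ne V$ consists of the prefixes $S'\supseteq S$ with $|S'\setminus S|<fc(S)$. One infection changes the cut size of any graph in $\cG$ by at most $\Delta$. So within the window cut sizes change by at most $0.01c(S)$, and the window has at least $fc(S)$ members. Also, $|S|+fc(S)$ increases along an order, so a later window does not end earlier.

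A set $Y$ is \textbf{regular} in an outbreak if $S^{2j}(Y)$ lies outside the window of $S^j(Y)$ for every $j\in\{1,2,4,\ldots\}$ with $2j\le|Y|$.

\begin{lemma}\label{lem:reg}
A set $Y$ with $|Y|\le2\Delta+1$ is regular with probability $1-O(\kappa)$.
\end{lemma}

\begin{proof}
Fix $j$, and let $\tau$ be the time from the $j$th to the $2j$th infection in $Y$. Given the order, the time spent at a prefix $S$ has mean $1/c(S)$. So for an order that violates the condition at $j$, the conditional mean of $\tau$ is at most $2f$. By Markov's inequality, a violation has probability at most $2\Pr[\tau\le4f]$.

Form $Y'$ by keeping each vertex of $Y$ independently with probability $1/(2j)$. With probability at least $1/32$, we keep none of the first $j-1$ infected vertices of $Y$ and exactly two of the next $j+1$. Then $\mathrm{gap}(Y')\le\tau$. Lemma~\ref{lem:gap} gives $\Pr[\tau\le4f]=O(f\Delta L+1/L)=O(\kappa/\log\Delta)$. Now sum over the $O(\log\Delta)$ values of $j$.
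\qed
\end{proof}

A prefix $S$ is \textbf{wide} if $c(S)\ge200\Delta$, and \textbf{narrow} otherwise. Let $X\supseteq N[u]$, let $S=S^1(X)$, and let $w$ be the last vertex of $S$. Call $(X,u)$ \textbf{quick} if $S$ is wide, $w$ is a neighbor of $u$, and $\omega_{wu}\le g$. Call it \textbf{spoiled} if it is quick and, during $(t(w),t(w)+2g]$, either a vertex of $X\setminus\{u\}$ is infected or more than $c(S)/(100\Delta)$ vertices are infected.

\begin{lemma}\label{lem:spoil}
If $|X|\le4\Delta+2$, then $(X,u)$ is spoiled with probability $O(\kappa g)$.
\end{lemma}

\begin{proof}
We may assume $s\ne u$. Run the outbreak in $G-u$ with the same delays. It agrees with the real one until time $t(w)$. Let $F$ be the event that $S$ is wide and that, during the stated interval, the outbreak in $G-u$ infects a vertex of $X$ or at least $c(S)/(200\Delta)$ vertices. Both $F$ and $w$ are independent of the delays into and out of $u$. If $(X,u)$ is spoiled, then $F$ occurs or some delay out of $u$ is at most $2g$. So the probability in question is at most $g(\Pr[F]+2g\Delta)$.

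Restoring $u$ only speeds up infections. Thus $F$ implies that $\mathrm{gap}(X)\le2g$, or that the real outbreak has at least $c(S)/(200\Delta)$ infections in the interval. The first event has probability $O(\kappa)$ by Lemma~\ref{lem:gap}. Until the second occurs, the total infection rate is at most $2c(S)$, so by Markov's inequality it has probability at most $800g\Delta=O(\kappa)$.
\qed
\end{proof}

Let $d(u,v)$ be the probability that $u$ and $v$ have different contacts, averaged over the $r$ sources. Let $\hat d(u,v)$ be the fraction of the outbreaks in which this happens. Both are pseudometrics. Chernoff bounds, with a union bound over $n^{O(\Delta)}$ sets, show that with probability at least $1-n^{-2}$:
\begin{enumerate}
\item[(E1)] every set of at most $2\Delta+1$ vertices is regular in all but $\eta r$ outbreaks;
\item[(E2)] every $(X,u)$ as in Lemma~\ref{lem:spoil} is spoiled in at most $\eta gr/16$ outbreaks;
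\item[(E3)] $|d(u,v)-\hat d(u,v)|\le\eta$ for all $u,v$.
\end{enumerate}

\subsection{Competing graphs}

Let $G'\in\cG\setminus\{G\}$, and mark its quantities with primes. A pair of vertices is \textbf{wrong} if it is an edge of exactly one of $G$ and $G'$. For $\emptyset\ne S\ne V$, the \textbf{type} of $v\notin S$ is $(h_v(S),h'_v(S))$, and its \textbf{ratio} is $h'_v(S)/h_v(S)\in[0,\infty]$ unless the type is $(0,0)$. Put $\lambda(S)=c'(S)/c(S)$, and call $S$ \textbf{balanced} if $0.9\le\lambda(S)\le1.1$. Define
\[
H_v(S)=\Bigl(\sqrt{p_v(S)}-\sqrt{p'_v(S)}\Bigr)^2=\frac1{c(S)}\Bigl(\sqrt{h_v(S)}-\sqrt{h'_v(S)/\lambda(S)}\Bigr)^2 ,
\]
with $H_v(S)=0$ for $v\in S$. Let $H(S)=\sum_vH_v(S)\le2$ and $H^+(S)=\sum_{u\notin S}p_u(S)H(S\cup\{u\})$. With $\tau(S)$ the unobserved time spent at $S$, let
\[
I(G')=\sum_S\bigl(H(S)+c(S)\tau(S)H(S)+H^+(S)\bigr),
\]
where the sum runs over the proper prefixes of all $r$ outbreaks.

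We bound $I(G')$ by a description length, as in Barron and Cover~\cite{BC}. The description has to make switching a whole set cheap. A \textbf{ball} is a set $B(q)=\{v:d(q,v)\le1/4\}$. To describe the wrong pairs, list some balls, take all pairs lying inside one of them, and then add or remove single pairs. The \textbf{cost} $k(G')\ge1$ is the least total number of balls and single pairs needed. It does not depend on the data, and at most $n^{2k}$ graphs have cost $k$.

\begin{lemma}\label{lem:lik}
With probability at least $1-n^{-3}$, every $G'\ne G$ whose likelihood is at least that of $G$ satisfies $I(G')=O(k(G')\log n)$.
\end{lemma}

\begin{proof}
Fix $G'$, let $\Lambda=10k(G')\log n$, and let $I_0=\sum_SH(S)$. Let $\mathcal L$ be the likelihood of $G'$ divided by that of $G$. Since $\sum_v\sqrt{p_vp'_v}=1-H/2$, we have $\E[\sqrt{\mathcal L}\,e^{I_0/2}]\le1$. Hence $\Pr[\mathcal L\ge1,\ I_0\ge2\Lambda]\le e^{-\Lambda}$.

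Given the orders, the variables $c(S)\tau(S)$ are independent exponentials of mean $1$, and $\E e^{c\tau H/4}=(1-H/4)^{-1}\le e^{H/2}$. So $\sum c\tau H\le2I_0+4\Lambda$, except with probability $e^{-\Lambda}$. Inequality~\eqref{eq:mart}, applied to $H/2$, gives the same bound for $\sum H^+$. Finally, sum the failure probability $3e^{-\Lambda}$ over all $G'$.
\qed
\end{proof}

Assume these events, and fix $G'\ne G$ with likelihood at least that of $G$. Writing $k=k(G')$, we have
\begin{equation}\label{eq:budget}
I(G')=O(\varepsilon k)\cdot rg^2 .
\end{equation}
Our aim is to find a description of $G'$ of cost $O(1+\varepsilon k)$.

\subsection{Vertices}

Let $X_v$ consist of $v$ and its neighbors in $G$ and in $G'$. In a given outbreak, a vertex $v$ other than the source is \textbf{sound} if $S^1(X_v)$ is balanced and $v$ has type $(1,1)$ there. Otherwise it is \textbf{unsound}. The source is neither. Call $v$ \textbf{faulty} if it is unsound in at least $4\eta r$ outbreaks.

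\begin{lemma}\label{lem:faulty}
There are $O(\varepsilon k/\Delta)$ faulty vertices.
\end{lemma}

\begin{proof}
Let $Y$ be the set of neighbors of $v$ in $G'$. We show that $\sum_SH_v(S)=\Omega(f)$ in any outbreak where $v$ is unsound and $X_v$, $N[v]$ and $Y$ are regular. By (E1), a faulty vertex has at least $\eta r$ such outbreaks, so the lemma follows from~\eqref{eq:budget} and $f=\Delta g^2$.

Let $S=S^1(N[v])$ and $c=c(S)$. By regularity of $N[v]$, throughout the window of $S$ the vertex $v$ is uninfected and $h_v=1$.

Suppose first that $S=S^1(X_v)$. Then the type of $v$ is constant on this window. Either it is $(1,0)$, or it is $(1,1)$ and $S$ is not balanced, in which case $\lambda\notin[0.95,1.05]$ on the window. In both cases $H_v=\Omega(1/c)$ on at least $fc$ prefixes.

Otherwise a vertex of $Y$ is infected before $S$ is reached. Let $y=|S\cap Y|\ge1$.

\emph{Case 1: $\lambda(S)\ge8y$.} Let $j\le2y$ be the least power of two exceeding $y$. The window of $S$ cannot contain $S^{2j}(Y)$, since the window of $S^j(Y)$ would then contain it too. So on the window of $S$ we have $h'_v<4y$ and $\lambda\ge7y$. Again $H_v=\Omega(1/c)$ on at least $fc$ prefixes.

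\emph{Case 2: $\lambda(S)<8y$.} If $y\ge2$, let $j$ be the power of two with $2j\le y<4j$. If $y=1$, let $j=1$. Put $S_0=S^j(Y)$. Then $S$ lies beyond the window of $S_0$, by regularity of $Y$ if $y\ge2$ and of $X_v$ if $y=1$. Thus $\ell=|S\setminus S_0|$ satisfies $\ell\ge fc(S_0)\ge f(c-\Delta\ell)$, which gives $\ell\ge m:=\lceil fc/2\rceil$. On each of the $m$ prefixes just before $S$ we have $h_v=0$, $h'_v\ge y/4$ and $c'\le8yc+\Delta m$. They contribute at least
\[
\frac{my/4}{8yc+\Delta m}=\Omega\bigl(\min\{m/c,\,1/\Delta\}\bigr)=\Omega(f).
\]
This covers all cases.
\qed
\end{proof}

A wrong pair $\{u,v\}$ is \textbf{open at} $S=S^1(X_u\cup X_v)$ if $S$ is balanced, $u,v\notin S$, and each of $u,v$ has type $(0,0)$ or $(1,1)$. At least one of them then has type $(1,1)$, and each one that does has the last vertex of $S$ as its contact.

A wrong pair is open in every outbreak in which neither endpoint is unsound. Indeed, if one endpoint were the source, the other would be unsound. So both are sound, and the conditions follow.

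\subsection{Wide cuts}

\begin{lemma}\label{lem:wide}
Outside an event of probability $n^{-3}$ that does not depend on $G'$, only $O(\varepsilon k)$ wrong pairs are open at a wide prefix in $\eta r$ or more outbreaks.
\end{lemma}

\begin{proof}
First let $G'$ and a set $P$ of its wrong pairs be fixed in advance. Whenever a pair in $P$ is open at a wide prefix $S$, name its endpoints by a fixed rule so that $u$ has type $(1,1)$, and let $w$ be the last vertex of $S$. Let $M$ be the number of these occurrences, and let $Z$ be the number in which $(X_u\cup X_v,u)$ is quick.

Reveal the delays out of each vertex at the moment it is infected. The occurrences at $S$ are known before the delays out of $w$ are revealed. Each event $\omega_{wu}\le g$ has conditional probability at least $g/2$ and serves at most $2\Delta$ occurrences. Dividing the counts by $2\Delta$ and applying~\eqref{eq:mart} gives
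\[
Z\ge gM/4-20\Delta(k(G')+|P|)\log n,
\]
except with probability $n^{-10(k(G')+|P|)}$. By a union bound, this holds for all $G'$ and $P$ with probability at least $1-n^{-3}$.

Now let $P$ be the set in the statement, so that $M\ge\eta r|P|$. By (E2), at most $\eta gr|P|/8$ of the quick occurrences are spoiled. Consider one that is not. During $[t(w)+g,t(w)+2g]$, the infected vertices of $X_u\cup X_v$ are exactly $w$ and $u$, so $v$ has ratio $0$, $1/2$, $2$ or $\infty$. Both cut sizes are within $0.01c(S)$ of their values at $S$, so $0.88\le\lambda\le1.13$. Hence $cH_v=\Omega(1)$ throughout this interval, and $v$ contributes $\Omega(g)$ to $\sum c\tau H$.

No contribution is counted twice, because $u$ is the first infected vertex that forms a wrong pair with $v$. Therefore
\[
g\bigl(\eta gr|P|/8-20\Delta(k+|P|)\log n\bigr)\le O(I(G')).
\]
Dividing by $rg^2$ and using $g\Delta\le1$ gives $|P|=O(\varepsilon k+\varepsilon|P|)$, and so $|P|=O(\varepsilon k)$.
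\qed
\end{proof}

\subsection{Narrow cuts}

At a narrow prefix, a single infection can change $\lambda$ by a constant factor and so hide a wrong pair. The next lemma describes exactly how this can happen.

For a balanced narrow prefix $S$, let $U(S)$ and $O(S)$ be the sets of vertices of types $(1,1)$ and $(0,0)$, and let $\chi(S)=\Delta^2(H(S)+H^+(S))$. By~\eqref{eq:budget}, the sum over all such prefixes of all outbreaks is
\begin{equation}\label{eq:chi}
\textstyle\sum_S\chi(S)=O(\varepsilon kr).
\end{equation}
Call $S$ \textbf{final} if $U(S)=V\setminus S$ has at least two vertices, and is a clique in one of $G,G'$ and independent in the other. After a final prefix no vertex has type $(1,1)$, so an outbreak has at most one final prefix.

\begin{lemma}\label{lem:narrow}
Every balanced narrow prefix $S$ can be labeled \textbf{plain} or \textbf{switched} so that:
\begin{enumerate}
\item[(a)] the number of wrong pairs between $U(S)$ and $O(S)$ is $O(\chi(S))$;
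\item[(b)] if $S$ is plain, $O(\chi(S))$ pairs inside $U(S)$ are wrong, and if $S$ is switched, $O(\chi(S))$ pairs inside $U(S)$ are not wrong;
\item[(c)] if $S$ is switched and not final, then $\chi(S)=\Omega(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $U=U(S)$ and $S_u=S\cup\{u\}$ for $u\in U$. At $S$ and at each $S_u$, both cut sizes are $O(\Delta)$. A \emph{mismatch} at one of these sets is a vertex whose ratio differs from $\lambda$ there by a factor greater than $1.05$. It has $H_v=\Omega(1/\Delta)$. Since $p_u(S)=\Omega(1/\Delta)$, the total number $m$ of mismatches at these sets is $O(\chi(S))$.

If $\{u,v\}$ is wrong, $u\in U$ and $v\in O(S)$, then $v$ has ratio $0$ or $\infty$ at $S_u$. This is a mismatch, which proves (a).

If $|U|\le1$, label $S$ plain. Otherwise, for distinct $u,v\in U$, let $\rho_{uv}\in\{1/2,1,2\}$ be the ratio of $v$ at $S_u$. It is symmetric in $u$ and $v$, and differs from $1$ exactly when the pair is wrong. Let $\sigma_u\in\{1/2,1,2\}$ be multiplicatively closest to $\lambda(S_u)$. If $\rho_{uv}\ne\sigma_u$, then $v$ is a mismatch at $S_u$.

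Let $\sigma$ be a most frequent value of $\sigma_u$, and let $A=\{u:\sigma_u=\sigma\}$, so that $|A|\ge|U|/3$. Every pair between $A$ and $U\setminus A$ gives a mismatch. Hence at most $|U|\,|U\setminus A|\le3m$ pairs meet $U\setminus A$. At most $m$ pairs inside $A$ have $\rho_{uv}\ne\sigma$. So $\rho_{uv}=\sigma$ for all but $4m$ pairs. Label $S$ plain if $\sigma=1$, and switched otherwise. This proves (b).

For (c), suppose $S$ is switched and $m=0$. Then $\rho_{uv}=\sigma\ne1$ for all pairs in $U$, and each $\lambda(S_u)$ is within a factor $1.05$ of $\sigma$. So no vertex has a ratio in $[1/1.8,\,1.8]$ at any $S_u$.

Suppose some $z\notin S\cup U$ has a type $(h,h')\ne(0,0)$ at $S$. As $S$ is balanced and $z$ is not a mismatch, $h$ and $h'$ are within a factor $1.17$ of each other. As $z\notin U$, both are at least $2$. At $S_u$ they are therefore within a factor $1.17+1/2<1.8$, a contradiction. So all vertices outside $S\cup U$ lie in $O(S)$. None of them has a neighbor $u\in U$, since its ratio at $S_u$ would be $0$, $1$ or $\infty$. As $G$ is connected, $U=V\setminus S$, and $S$ is final.
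\qed
\end{proof}

\subsection{Counting the wrong pairs}\label{sec:count}

\begin{proof}[of Theorem~\ref{thm:main}]
The events assumed above hold together with probability at least $1-1/n$. Call a wrong pair \textbf{typical} if, in at least $0.9r$ outbreaks, it is open at a switched prefix $S$ and lies inside $U(S)$. A typical pair has $\hat d\le0.1$.

\emph{All but $O(\varepsilon k)$ wrong pairs are typical.} A vertex lies in at most $2\Delta$ wrong pairs. By Lemmas~\ref{lem:faulty} and~\ref{lem:wide}, all but $O(\varepsilon k)$ wrong pairs are therefore open at a narrow prefix in at least $(1-9\eta)r$ outbreaks. By Lemma~\ref{lem:narrow} and~\eqref{eq:chi}, only $O(\varepsilon kr)$ of these occurrences have an endpoint in $O(S)$ or are at a plain prefix. So only $O(\varepsilon k)$ pairs have $\eta r$ or more occurrences of these two kinds, and the rest are typical.

Among the vertices that lie in typical pairs, choose a maximal set $Q$ containing no typical pair. The two endpoints of any typical pair are within $\hat d$-distance $0.2$ of a common $q\in Q$. By (E3), the pair lies inside $B(q)$. We say that $q\in Q$ \emph{appears} at a switched prefix $S$ if $q\in U(S)$ and the last vertex of $S$ is the contact of $q$. Each $q\in Q$ appears in at least $0.9r$ outbreaks, and at most once in each.

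\emph{Only $O(\varepsilon k)$ pairs that are not wrong lie inside the balls $B(q)$, $q\in Q$.} At most $\Delta$ vertices share a contact, so each $v$ has at most $2\Delta$ vertices within $d$-distance $1/2$. By Lemma~\ref{lem:faulty}, only $O(\varepsilon k)$ pairs inside balls have a faulty endpoint. Now let $v,v'\in B(q)$ be distinct and not faulty. In at least $(0.9-2\cdot0.26-2\cdot0.04)r=0.3r$ outbreaks, $q$ appears at some $S$, while $v$ and $v'$ are sound and share its contact. Then $v,v'\in U(S)$. The claim follows from Lemma~\ref{lem:narrow}(b) and~\eqref{eq:chi}.

\emph{We have $|Q|=O(1+\varepsilon k)$.} The number of vertices appearing at $S$ is at most one plus the number of pairs among them. By Lemma~\ref{lem:narrow}(c), there are at most $r+O(\varepsilon kr)$ switched prefixes in all. The pairs that are not wrong number $O(\varepsilon kr)$ in all, by Lemma~\ref{lem:narrow}(b). The wrong ones are not typical, so they number $O(\varepsilon k)$ in each outbreak. Hence $0.9r|Q|\le r+O(\varepsilon kr)$.

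The balls around $Q$, with $O(\varepsilon k)$ single corrections, describe $G'$. Thus $k=O(1+\varepsilon k)$, and for small $\varepsilon$ we get $k=O(1)$. Now $\varepsilon k$ is itself as small as we like. It follows that every wrong pair is typical, and that at most $\eta r$ outbreaks contain a switched prefix that is not final. So each wrong pair is open at a final prefix in at least $0.89r$ outbreaks.

In particular, any two wrong pairs lie in $U(S)$ for a common final prefix $S$. Let $T$ be the set of vertices in wrong pairs. It follows that $T$ is a clique in one of $G,G'$ and independent in the other.

Let a wrong pair $\{u,v\}$ be open at a final prefix $S$ with last vertex $w$. Then $V\setminus S\subseteq T$. The only vertex of $X_u$ in $S$ is $w$, and $\{u,w\}$ is not wrong, so $S\cap T=\emptyset$. Hence $T=V\setminus S$, and $w$ is the unique neighbor outside $T$ of both $u$ and $v$. As the pair was arbitrary, $T$ is pendant at $w$ and $G'=G^T$. In at least $0.89r$ orders, $T$ is the set of vertices after $w$.

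Finally, suppose distinct sets $T_1,T_2$, pendant at $w_1,w_2$, each have this property in more than half of the orders. In some order both do, so we may assume $T_1\subsetneq T_2$, and $w_1\ne w_2$. A vertex of $T_1$ then has the two neighbors $w_1,w_2$ outside $T_1$, a contradiction.
\qed
\end{proof}

\subsection{A lower bound}

The following refines the comparison in~\cite{ACKP} between a clique and a clique with one edge removed. The graphs in its proof have no switchable sets.

\begin{theorem}\label{thm:lower}
Let $5\le\Delta\le n/2$, with $n$ sufficiently large, and let the sources be independent and uniform. An estimator that recovers every 2-connected $G\in\cG$ with probability at least $1/2$ needs $\Omega(\Delta^2\log n/\log\Delta)$ outbreaks, even if it sees the infection times.
\end{theorem}

\begin{proof}
Form $G_0$ from a cycle on $V$ by turning $\lfloor n/\Delta\rfloor$ disjoint runs of $\Delta$ consecutive vertices into cliques. Consider the graphs $G_0-e$, where $e$ is an edge outside the cycle joining two interior vertices of a run $K$. There are at least $n/10$ of them, and all are 2-connected. By Fano's inequality, it suffices to show that a timed outbreak on $G_0-e$ has Kullback--Leibler divergence $O(\log\Delta/\Delta^2)$ from one on $G_0$.

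The rates differ only while exactly one endpoint of $e$ is infected. If $j$ vertices of $K$ are then infected, the other endpoint has rate $j-1$ in place of $j$. Divergence accumulates at rate $1+(j-1)\log(1-1/j)\le1/j$, with $0\log0=0$. The next infection in $K$ occurs at rate at least $j(\Delta-j)/2$.

The first infected vertex of $K$ is an endpoint of $e$ only if it is the source. While at most $\Delta/2$ vertices of $K$ are infected, none of them an endpoint, the next one is an endpoint with probability at most $4/\Delta$. So the first $j$ contain an endpoint with probability at most $4j/\Delta$. The divergence is therefore at most
\[
\sum_{j=1}^{\Delta-1}\frac{4j}{\Delta}\cdot\frac{2}{j(\Delta-j)}\cdot\frac1j=O\Bigl(\frac{\log\Delta}{\Delta^2}\Bigr),
\]
as required.
\qed
\end{proof}

\section{The computational problem}\label{sec:comp}

\begin{theorem}\label{thm:alg}
There is an algorithm with the following guarantee. Given $\Delta$ and $\Delta^{O(1)}\log^2n$ orders from any $G\in\cG$, with any fixed sources, it runs in time $n^{O(1)}$. With probability at least $1-1/n$, it outputs either $G$ or the pair $\{G,G^T\}$ for a switchable set $T$.
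\end{theorem}

The algorithm splits the orders into $O(\Delta^7\log n)$ batches of size $b=\Delta^{C_1}\lceil\log n\rceil$, where $C_1$ is a large constant. The first batch leaves each vertex with at most $\Delta^2$ candidate neighbors, and the others decide the candidates. Below, ``with high probability'' means with failure probability $n^{-C_2}$, where $C_2$ can be made as large as we like by increasing $C_1$.

\subsection{Finding candidates}

\begin{lemma}\label{lem:cand}
From one batch we can compute in polynomial time a graph $G_0$ such that, with high probability, $G_0\subseteq G$ and the endpoints of each edge of $G$ are within distance two in $G_0$.
\end{lemma}

\begin{proof}
Fix $v$, and let $\beta=1/(100\Delta^2)$. Let $i$ range over the set $A$ of outbreaks whose source is not $v$. Let $P_i$ be the set of predecessors of $v$, let $w_i$ be its contact, and let $W_i$ be the prefix ending in $w_i$. The ordered constraints at $v$ have the linear relaxation
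\[
\mathcal P=\{x\in\mathbb R^V_{\ge0}:\ x(V)\le\Delta,\ \ x(P_i)\ge1\text{ for all }i\in A\},
\]
which contains the indicator vector $a$ of the neighbors of $v$. For $x\in\mathcal P$, let $S_i(x)$ be the shortest prefix of $x$-weight at least $1-\beta$. Its last vertex is the \textbf{guess} of $x$ for $w_i$. The guess is \textbf{late} if $x(W_i)<1-\beta$.

\emph{With high probability, every $x\in\mathcal P$ has at most $\beta b/\Delta$ late guesses.} We use Maurey's sampling argument. Let $m$ be a large constant times $\Delta^7$. Let $\mathcal N$ be the set of vectors that are $\Delta/m$ times a sum of at most $m$ unit vectors, so $|\mathcal N|\le(n+1)^m$.

For a fixed $y\in\mathcal N$, call $i$ a \emph{trial} if $y(W_i)<1-\beta/2$, and a \emph{hit} if $y(P_i)<1-\beta/2$. After $W_i$, the vertex $v$ has rate at least $1$, while the support of $y$ has total rate at most $\Delta m$. So a trial becomes a hit with conditional probability at least $1/(1+\Delta m)$. By~\eqref{eq:mart}, with high probability all $y\in\mathcal N$ satisfy
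\[
\#\text{trials}\le2(1+\Delta m)\bigl(\#\text{hits}+O(m\log n)\bigr).
\]
Given $x\in\mathcal P$, form $y$ from $m$ independent draws, each choosing $u$ with probability $x_u/\Delta$ and nothing otherwise. By Hoeffding's inequality, a fixed set $S$ has $|y(S)-x(S)|\ge\beta/2$ with probability at most $\zeta=2\exp(-m\beta^2/(2\Delta^2))$. So some $y\in\mathcal N$ errs by this much on at most $2\zeta b$ of the sets $W_i,P_i$. This $y$ has at most $2\zeta b$ hits, and all but $2\zeta b$ late guesses of $x$ are trials. Hence $x$ has $O(\Delta m\zeta b+\Delta m^2\log n)\le\beta b/\Delta$ late guesses.

\emph{Avoiding early guesses.} We use online gradient descent with lazy projections~\cite{Zin}. Let $z(x)=\frac1b\sum_{i\in A}\mathbf 1_{S_i(x)}$, a vector of norm at most $\sqrt n$. For $j=1,\ldots,M$, let $x^j$ be the Euclidean projection of $-\alpha\sum_{l<j}z(x^l)$ onto $\mathcal P$. Each projection is a convex quadratic program of polynomial size. The standard regret bound~\cite[Chapter~2]{SS}, which holds for any sequence of vectors $z^j$ and any $a\in\mathcal P$, is
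\[
\sum_j\langle z^j,x^j-a\rangle\le\frac{\|a\|^2}{2\alpha}+\alpha\sum_j\|z^j\|^2 .
\]
With $z^j=z(x^j)$, $\alpha=\beta/(2n)$ and $M=2\Delta n/\beta^2$, the right side is at most $\beta M$.

For any $x\in\mathcal P$ we have $b\langle z(x),x\rangle\ge(1-\beta)|A|$. On the other hand, $a(S_i(x))$ is $0$ for an early guess, $1$ for a correct guess, and at most $\Delta$ for a late guess. So $b\langle z(x),a\rangle$ is at most $\beta b$ plus the number of correct guesses. It follows that $x^1,\ldots,x^M$ make at most $3\beta bM$ incorrect guesses in total.

Put $\{u,v\}$ in $G_0$ if $u$ is guessed more than $3\beta bM$ times, and do this for every $v$. Then $G_0\subseteq G$, and $G_0$ contains $\{u,v\}$ whenever $u$ is the contact of $v$ in more than $6\beta b$ outbreaks. With high probability, this covers every $u$ that is the contact of $v$ with probability at least $25\beta=1/(4\Delta^2)$, averaged over the batch.

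Now let $\{u,v\}$ be an edge of $G$. If $u$ and $v$ have the same contact with probability at least $1/2$, then some $w$ is the contact of both with probability at least $1/(2\Delta)$, and $w$ is a common neighbor in $G_0$. Otherwise, up to symmetry, with probability at least $1/4$ either $u$ is the source or its contact is infected before that of $v$. In that event $u$ becomes the contact of $v$ with conditional probability at least $1/\Delta^2$, since the other neighbors of $v$ have total rate at most $\Delta(\Delta-1)$. So $\{u,v\}$ is in $G_0$.
\qed
\end{proof}

\subsection{Deciding the candidates}

We maintain a set $R$ of undecided pairs, initially those at distance two in $G_0$. Every other pair is a known edge or a known non-edge. Let $V(R)$ be the set of vertices in pairs of $R$, and call the two vertices of such a pair \textbf{partners}. Let $N^*[v]$ consist of $v$, its known neighbors and its partners. Then $N[v]\subseteq N^*[v]$ and $|N^*[v]|\le\Delta^2+1$.

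A prefix $S$ is a \textbf{probe} for $\{u,v\}\in R$ if $v\notin S$, the only partner of $v$ in $S$ is $u$, and one of the following holds.
\begin{enumerate}
\item[(i)] The vertex $v$ has no known neighbor in $S$.
\item[(ii)] The vertex $v$ has exactly one known neighbor in $S$, and some $z\notin S$ has a known neighbor but no partner in $S$. Thus $h_z(S)\ge1$ is known.
\end{enumerate}

\begin{lemma}\label{lem:probe}
If a pair has a probe with probability $\Omega(\Delta^{-7})$, averaged over a fresh batch, then it can be decided from that batch. With high probability, all such pairs are decided and no pair is decided incorrectly.
\end{lemma}

\begin{proof}
Take the first probe $S$ for the pair in an outbreak. Let $X=N^*[v]\setminus S$ in case (i). In case (ii), choose $z$ by a fixed rule and let $X=(N^*[v]\cup N^*[z])\setminus S$. Let $y$ be the next vertex of $X$ to be infected, and let $\mu$ be the expected wait for it, given $S$. Since $|X|\le3\Delta^2$, we have $\mu\ge1/(3\Delta^3)$. The rates of $v$ and $z$ are constant during the wait, so $\Pr[y=v]=h_v(S)\mu$ and, in case (ii), $\Pr[y=z]=h_z(S)\mu$. Give the probe the score
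\[
\mathbf 1[y=v]-\frac1{6\Delta^3}\quad\text{in case (i)},\qquad
\mathbf 1[y=v]-\frac{3}{2h_z(S)}\mathbf 1[y=z]\quad\text{in case (ii)}.
\]
Its conditional mean is at least $1/(6\Delta^3)$ for an edge, and at most $-1/(6\Delta^3)$ for a non-edge. Once a large constant times $\Delta^6\log n$ scores have been collected, decide the pair by the sign of their sum. Azuma's inequality gives correctness, and a Chernoff bound shows that the pairs in the statement collect enough scores.
\qed
\end{proof}

\begin{lemma}\label{lem:progress}
Suppose $R\ne\emptyset$, and that either $V(R)$ is not pendant or the source lies in $V(R)$. Then the expected number of pairs with a probe in the outbreak is $\Omega(|R|/\Delta^7)$.
\end{lemma}

\begin{proof}
Say that $y$ is \emph{untouched} by $S$ if $N^*[y]\cap S=\emptyset$. For $\{u,v\}\in R$, let $S=S^1(N^*[u]\cup N^*[v])$, with last vertex $w$. The pair is \emph{stuck at $S$} if all of the following hold:
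\begin{enumerate}
\item[(1)] $w$ is a known neighbor of both $u$ and $v$;
\item[(2)] no vertex outside $S\cup V(R)$ has a neighbor in $S$;
\item[(3)] no vertex of $N^*[u]\cup N^*[v]$ is untouched by $S$.
\end{enumerate}

Suppose the pair is not stuck. We claim that, with conditional probability $\Omega(\Delta^{-3})$, some pair containing $u$ or $v$ gets a probe. If $w$ is a partner of $u$ or $v$, which includes $w\in\{u,v\}$, then $S$ is already a probe of kind (i). Otherwise we may assume that $w$ is a known neighbor of $u$. Then $u$ is infected before all other uninfected members of any given set of size $O(\Delta^2)$ with probability $\Omega(\Delta^{-3})$. We choose the set as follows.
\begin{itemize}
\item If (1) fails, take $N^*[v]$. This yields a probe of kind (i) for $\{u,v\}$.
\item If (1) holds and $z$ violates (2), take $N^*[v]\cup\{z\}$. This yields a probe of kind (ii).
\item If (1) holds and $y$ violates (3), assume by symmetry that $y\in N^*[u]$, and take $N^*[v]\cup N^*[y]$. If $\{u,y\}\in R$, this yields a probe of kind (i) for that pair. Otherwise it yields a probe of kind (ii) for $\{u,v\}$, with $z=y$.
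\end{itemize}
This proves the claim. A pair of $R$ meets at most $2\Delta^2$ pairs of $R$. So it remains to show that the number $m$ of pairs that are not stuck is always $\Omega(|R|/\Delta^2)$.

Let $S_1\subsetneq\cdots\subsetneq S_\ell$ be the prefixes at which some pair is stuck. By (1), at most $\Delta^2$ pairs are stuck at each. Fix $j<\ell$. The endpoints of a pair stuck at $S_{j+1}$ are untouched by $S_j$. So there is a first $z\in S_{j+1}\setminus S_j$ for which $N^*[z]$ contains a vertex untouched by $S_j$. This $z$ is not itself untouched by $S_j$, or the vertex that infected it would be an earlier choice. By (2) at $S_j$, we have $z\in V(R)$. Any pair of $R$ containing $z$ has its prefix inside $S_j$, and so violates (3). Different values of $j$ give different vertices $z$, so $\ell-1\le2m$. Hence
\[
|R|\le m+\Delta^2(2m+1),
\]
which suffices if $m\ge1$.

If $m=0$, all pairs are stuck at one prefix $S$. Every vertex of $V(R)$ then lies outside $S$, and its only neighbor in $S$ is the last vertex. By (2), the vertices outside $S\cup V(R)$ are untouched, and by (3) they have no neighbors in $V(R)$. As $G$ is connected, there are no such vertices. So $V(R)$ is pendant and does not contain the source, contrary to assumption.
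\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
Apply Lemma~\ref{lem:cand}, and then process fresh batches while $R\ne\emptyset$. We can check whether $V(R)$ is pendant, because all pairs leaving it are decided.

Suppose that $V(R)$ is not pendant, or that at least half of the sources in the batch lie in $V(R)$. By Lemma~\ref{lem:progress} and averaging, an $\Omega(\Delta^{-7})$ fraction of the pairs in $R$ have a probe with probability $\Omega(\Delta^{-7})$. Lemma~\ref{lem:probe} decides them. After $O(\Delta^7\log n)$ batches of this kind, $R$ is empty and we output $G$.

Otherwise $T=V(R)$ is pendant and at least half of the sources lie outside $T$, and we finish with this batch. Let $(a_{uv})$ be the adjacency matrix of $G[T]$, with row sums $d_u$. From a source outside $T$, the first two vertices infected in $T$ are $u$ and then $v$ with probability
\[
\frac1{|T|}\cdot\frac{1+a_{uv}}{|T|-1+d_u}\ \ge\ \frac1{2\Delta^2}.
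\]
With high probability, the batch estimates all these numbers within ten percent. This tells us which rows are constant off the diagonal, and it determines every other row. If some row is not constant, symmetry then determines the constant rows too, and we output $G$. If all rows are constant, $T$ is a clique or an independent set, and we output $\{G,G^T\}$.

Since $\Delta<n$, the running time is polynomial in $n$, and a union bound over the batches completes the proof.
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACKP} B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi. Trace complexity of network inference. In \emph{KDD}, pages 491--499, 2013. arXiv:1308.2954.

\bibitem{AHK} K. Amin, H. Heidari, and M. Kearns. Learning from contagion (without timestamps). In \emph{ICML}, 2014.

\bibitem{AAR} D. Angluin, J. Aspnes, and L. Reyzin. Network construction with subgraph connectivity constraints. \emph{Journal of Combinatorial Optimization}, 29(2):418--432, 2015.

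\bibitem{BC} A. R. Barron and T. M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem{Cha} S. Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Annals of Probability}, 47(4):2140--2171, 2019.

\bibitem{Cox} D. R. Cox. Partial likelihood. \emph{Biometrika}, 62(2):269--276, 1975.

\bibitem{HC} J. Hoffmann and C. Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.

\bibitem{HJR} Y. Huang, M. V. Janardhanan, and L. Reyzin. Network construction with ordered constraints. In \emph{FSTTCS}, pages 34:1--34:13, 2017. arXiv:1702.07292.

\bibitem{LK} M. Lalovic and I. Z. Kiss. Non-identifiability of a contact graph from ordered infection times. arXiv:2612.22458, 2026.

\bibitem{NS} P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. In \emph{SIGMETRICS}, 2012. arXiv:1202.1779.

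\bibitem{SS} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Foundations and Trends in Machine Learning}, 4(2):107--194, 2012.

\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
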